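# A SIXTH-ROOT LAW FOR QUANTIZED MUON: THE CRITICAL BIT WIDTH OF BLOCKWISE STOCHASTIC ROUNDING BEFORE NEWTON–SCHULZ ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantized Muon rounds a matrix and then orthogonalizes it. Stochastic rounding is unbiased, but orthogonalization is nonlinear, so the expected update need not point downhill. We determine how many bits guarantee that it does. For $r\times r$ matrices whose rows are quantized in blocks of size $s$, the critical width is
$$b_\star=\max\{\tfrac12\log_2 s,\ \tfrac16\log_2(rs)\}+\mathcal O(1).$$
Above it, the expected update is a descent direction for every matrix and every number of Newton–Schulz (NS) steps. Below it, Muon with exact orthogonalization can diverge almost surely on a smooth convex objective with exact gradients. For $s\le\sqrt r$, this is one third of the width required by the descent-margin analysis of RADeMuon, up to an additive constant. Above the threshold, the worst-case fraction of progress that survives rounding is $\Theta(\min\{1,(qr)^{-1/4}\})$, where $q$ is the relative variance of the quantizer.

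## 1 INTRODUCTION

Muon orthogonalizes a matrix-valued momentum before updating the weights. RADeMuon (Anonymous, 2027) lowers the cost of decentralized Muon by placing blockwise stochastic rounding immediately before finite-step NS. Its guarantee assumes a positive descent margin. With a common gradient width $b$, its equation (S.57) forces $2^{b-1}-1>3\sqrt{rs}$. For that paper's language model, $r=768$ and $s=256$, so at least 12 bits are required, although most of the reported training uses 8.

Such a condition treats all rounding error as harmful. Deciding how much of it is harmful raises three difficulties. **(i) Skewed errors.** Rounding errors have mean zero but are asymmetric, and even the scalar sign can turn skew into bias. **(ii) Small singular values.** Orthogonalization gives full weight to directions that consist entirely of rounding error. **(iii) Shared scales.** One large entry coarsens its whole block, while its own contribution to descent can be drowned out by errors in other rows. We therefore ask: *at what bit width does stochastic rounding followed by orthogonalization stop pointing downhill on average?*

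Table 1: Precision requirements, with additive constants omitted. The first two analyses also cover stored momentum and weight errors.

| Analysis | Quantizer | Bits | Matching lower bound |
|---|---|---|---|
| Tang et al. (2025) | floating point | $\Omega(\log T)$ mantissa bits for $T$ steps | × |
| RADeMuon | blockwise stochastic | at least $\frac12\log_2(rs)$ | × |
| Theorem 1 | stochastic, row blocks | $\max\{\frac12\log_2s,\frac16\log_2(rs)\}$ | ✓ |

The contributions are the following.

- We locate the critical width up to an additive constant, with no assumption on the spectrum or the entries of the matrix.
- We determine the worst-case slowdown above this width, and derive convergence and divergence results for momentum-free RADeMuon.
- We show that the block layout matters. If blocks may be arbitrary sets of entries, $\frac12\log_2(rs)-\mathcal O(1)$ bits are necessary.

## 2 RELATED WORK

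For SGD, unbiased quantization preserves the expected direction at every width (Alistarh et al., 2017). Taking signs can reverse it under asymmetric noise (Karimireddy et al., 2019). Kim & Oh (2026) analyze finite-step NS, Gupta et al. (2025) study low-bit Muon states, and Tang et al. (2025) prove convergence when the relative rounding error vanishes with the horizon. Su et al. (2026) observe that stochastic rounding can hurt 4-bit Muon. The closest work on the expected direction is by Xie (2026), who shows that it is approximately a gradient step for a small signal in isotropic Gaussian noise. Rounding noise is neither symmetric nor isotropic, and it depends on the signal.

Our comparison lemma uses Lindeberg's exchange method (Chatterjee, 2006) and the standard Ward identity. Brailovskaya & van Handel (2024) and Tropp (2026) prove universality for much more general random matrices. For dense matrices with unit entries, the former compare spectra at a scale of about $r^{1/3}$. We need an average error of order one per singular value, adapted to unequal entry sizes. Our gain lemma is a weighted variant of Haagerup's complex convexity inequality for the trace class (see Davis et al., 1984), and uses the classical Möbius maps of the matrix ball.

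## 3 METHOD

### 3.1 PROBLEM SETUP

Let $M\in\mathbb R^{m\times d}$ and $r=\min\{m,d\}$. We write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and use $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. A contraction is a matrix of operator norm at most one. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Quantizer of RADeMuon).** Let $b\ge2$ and $\ell=2^{b-1}-1$. Partition the entries into blocks of size at most $s$. The spacing $\delta_{ij}$ is the largest absolute entry in the block of $(i,j)$, divided by $\ell$. The matrix $\mathcal Q(M)$ rounds each $M_{ij}$, independently and without bias, to a neighboring multiple of $\delta_{ij}$. Zero blocks are unchanged. Put $q=s/(4\ell^2)$.

**Definition 2 (Orthogonalization).** Let $\nu(X)=\max\{1,\|X\|_F\}$ and, for $\kappa\ge1$,
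$$\varphi(x)=x\sum_{a=0}^{\kappa}4^{-a}\binom{2a}{a}(1-x^2)^a .$$
For $J\ge1$, the map $\mathrm{NS}_J$ replaces each singular value $\sigma$ of $X$ by $\varphi^{\circ J}(\sigma/\nu(X))$. The polar factor $\mathrm{NS}_\infty(X)$ replaces each nonzero singular value by one.

We study the *descent ratio*
$$\gamma_J=\inf_{M\ne0}\frac{\mathbb E\langle M,\mathrm{NS}_J(\mathcal Q(M))\rangle}{\langle M,\mathrm{NS}_J(M)\rangle}.$$
When $M$ is the gradient, this is the fraction of first-order progress that survives rounding. It is negative when some expected update points uphill.

### 3.2 COMPARISON DESIGN

We decompose NS into clipping maps. For $\tau>0$, let $h_\tau(x)=\min\{1,x/\tau\}$, applied to singular values, and let $h_0=\mathrm{NS}_\infty$. The matrix $h_\tau(X)$ attains the maximum in
$$\Phi_\tau(X)=\max_{\|U\|_{\rm op}\le1}\Big\{\langle X,U\rangle-\frac\tau2\|U\|_F^2\Big\}.\tag{1}$$
In particular, $\Phi_0$ is the nuclear norm. With $E=\mathcal Q(M)-M$, formula (1) gives
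$$\langle M,h_\tau(M+E)\rangle\ge\Phi_\tau(M+E)-\Phi_\tau(E).\tag{2}$$

In the analysis, we multiply the entries of $E$ by independent uniform complex phases. This removes the skew. We then bound the cost of the replacement and the gain that remains after it.

## 4 CONVERGENCE ANALYSIS

The positive results are proved in Appendix A, and the matching examples are built in Section 5.

### 4.1 ASSUMPTIONS AND BASIC GUARANTEES

**Assumption 1 (Row blocks).** The columns are partitioned into groups of size at most $s$. Each block is the intersection of a row with a group.

Consecutive blocks of a row-major array have this form when $s$ divides $d$. The next assumption collects those of RADeMuon and is used only in Corollary 1.

**Assumption 2 (Training model).** The objective $f=n^{-1}\sum_{i=1}^nf_i$ is bounded below by $f^\star$, and $\|\nabla f_i(X)-\nabla f_i(Y)\|_*\le L\|X-Y\|_{\rm op}$. Stochastic gradients are unbiased with Frobenius variance at most $\sigma_1^2$, and $\|\nabla f_i-\nabla f\|_F\le\sigma_2$. The mixing matrices are symmetric and doubly stochastic, with $\|W^t-\mathbf{11}^\top/n\|_{\rm op}^2\le\rho<1$.

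**Lemma 1 (NS as a mixture of clippings).** For $1\le J\le\infty$, there is a probability measure $\mu$ on $[0,1]$, independent of $X$, such that $\mathrm{NS}_J(X)=\int h_{t\nu(X)}(X)\,\mu(dt)$. Moreover,
$$\|X\|_*-\langle X,\mathrm{NS}_J(X)\rangle\le\tfrac12r(2/3)^J\nu(X).\tag{3}$$

A *matching* is a set of positions in distinct rows and distinct columns. Put $\chi_\tau(x)=\min\{x,x^{3/2}\tau^{-1/2}\}$. When $\tau=0$, terms that divide by $\tau$ are omitted from minima.

**Lemma 2 (Cost of changing the noise).** Let $X,X'$ be complex random $m\times d$ matrices, each with independent entries. Suppose that $X_{ij}$ and $X'_{ij}$ have the same mean and variance, and lie within $\delta_{ij}$ of that mean. Then, for $\tau\ge0$,
$$|\mathbb E\Phi_\tau(X)-\mathbb E\Phi_\tau(X')|\le C\max_{\text{matchings }\pi}\ \sum_{(i,j)\in\pi}\chi_\tau(\delta_{ij}).$$

**Lemma 3 (Gain under random phases).** Let $B$ be a bounded complex random matrix with independent centered entries, whose law is invariant under multiplication by unit complex scalars. Suppose $v_i,w_j\ge0$ satisfy $v_i^2\ge\sum_j\mathbb E|B_{ij}|^2$ and $w_j^2\ge\sum_i\mathbb E|B_{ij}|^2$. For real $M,Y$ with $\|Y\|_{\rm op}\le\frac12$,
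$$\mathbb E\Phi_\tau(M+B)-\mathbb E\Phi_\tau(B)\ge\langle M,Y\rangle-\sum_{i,j}(v_i+w_j+2\tau)Y_{ij}^2 .$$

### 4.2 MAIN RESULT

Define
$$\ell_\star=\max\{\sqrt s,\,(rs)^{1/6}\},\qquad \zeta=\max\{1,\,(qr)^{1/4}\}.$$

**Theorem 1 (Critical bit width).** Under Assumption 1, the following hold.

**(a)** If $\ell\ge C\ell_\star$, then $\gamma_J\ge1/(96\zeta)$ for every $\kappa\ge1$ and $1\le J\le\infty$.

For the remaining parts, let $m=d=r$ be a multiple of $2s$, and let all groups have size $s\ge2$.

**(b)** If $\ell\le c\ell_\star$, then $\gamma_J<0$ whenever $C\log r\le J\le\infty$.

**(c)** If $q\le1$, then $\gamma_\infty\le C/\zeta$.

**(d)** If Assumption 1 is dropped and $\ell\le c\sqrt{rs}$, some partition into blocks of size $s$ has $\gamma_\infty<0$.

**Remark 1.** For row blocks and exact orthogonalization, there are three regimes.

- **Ascent:** for $\ell\ll\ell_\star$, the expected update can point uphill.
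- **Slowed descent:** for $\ell_\star\ll\ell\ll\sqrt{rs}$, it always points downhill, and $\gamma_\infty\asymp\sqrt\ell/(rs)^{1/4}$.
- **Full descent:** for $\ell\gg\sqrt{rs}$, a constant fraction of the progress survives.

The descent margin of RADeMuon can be positive only when $\ell$ is at least of order $\sqrt{rs}$.

**Corollary 1.** Suppose Assumptions 1 and 2 hold. Consider RADeMuon with $\beta=0$, unquantized parameters, and equal gradient and momentum widths. Since $\mathcal Q$ is idempotent, each client takes $K$ steps
$$X\leftarrow X-\eta\,\mathrm{NS}_J(\mathcal Q(\nabla F_i(X;\xi)))$$
in each round and then mixes with $W^t$. All clients start at $X_0$, and $\bar X_t$ is their average at the start of round $t$.

**(i)** Suppose the widths, which may vary across clients and rounds, all satisfy $\ell\ge C\ell_\star$. Evaluate $\zeta$ at the smallest width. If $r(2/3)^J\le1$, then
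$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\bar X_t)\|_*\le C\zeta\left[\frac{f(X_0)-f^\star}{\eta KT}+\frac{L\eta K\sqrt n}{1-\sqrt\rho}+\sqrt r(\sigma_1+\sigma_2)\right]+r(2/3)^J .$$

**(ii)** In the setting of Theorem 1(b) with $J=\infty$, there is a convex objective satisfying Assumption 2 with $\sigma_1=\sigma_2=0$ for which $f(\bar X_t)\to\infty$ almost surely, for every $\eta>0$.

**Remark 2 (Scope).** Theorem 1 applies to every rounding-and-NS step of RADeMuon, conditionally on the momentum being rounded. It does not control the error that earlier roundings leave in that momentum, which is why Corollary 1 takes $\beta=0$. The threshold is sharp among guarantees uniform in $J$, and a fixed small $J$ can tolerate fewer bits. For $r=768$ and $s=256$ we have $\ell_\star=16$, against $\sqrt{rs}\approx443$. Our constants are not optimized, so this does not certify the 8-bit setting.

## 5 WORST-CASE INSTANCES

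### 5.1 SETUP

For a random matrix $Z$, define $\mathcal D(Z)=\mathbb E\|Z+\frac1{20}\mathbb EZ\|_*-\mathbb E\|Z\|_*$. Let $Q=\mathcal Q(M)$. Since $\mathrm{NS}_J(Q)$ is a contraction, (3) gives
$$\tfrac1{20}\mathbb E\langle M,\mathrm{NS}_J(Q)\rangle\le\mathcal D(Q)+r(2/3)^J\,\mathbb E\nu(Q).\tag{4}$$

**An uphill cell.** Let
$$Z=\begin{pmatrix}z&1\\1&1\end{pmatrix},\qquad \mathbb P(z=441)=\tfrac1{21},\quad\mathbb P(z=0)=\tfrac{20}{21}.$$
Here $z$ is the number 21 rounded with spacing 441. Adding $\mathbb EZ/20$ changes the nuclear norm from $\sqrt5$ to $2.1$ when $z=0$, and increases it by $1.1$ otherwise. Hence
$$\mathcal D(Z)=\tfrac{20}{21}(2.1-\sqrt5)+\tfrac{1.1}{21}<-\tfrac1{14}.\tag{5}$$

To produce this spacing, the block of $z$ needs an entry $441\ell$, which we call its *anchor*. Anchors contribute positively to descent. The next lemma suppresses that contribution using rounding noise from other rows.

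For an $R\times u$ matrix of independent uniform signs, there is an absolute constant $c_0\in(0,\frac12]$ such that $\mathbb P(\sigma_{\min}<\sqrt R/2)\le2e^{-c_0R}$ whenever $u\le c_0R$ (Vershynin, 2012, Theorem 5.39).

**Lemma 4 (Masking).** Suppose that, after permuting rows and columns,
$$Q=M_0+\begin{pmatrix}W&0\\A&B\end{pmatrix}.$$
Here $M_0$ and $A$ are deterministic, $A^\top A=a^2I_u$, and $W$ is $R\times u$ with independent uniform entries $\pm v/\sqrt R$. If $u\le c_0R$, then
$$\mathcal D(Q)\le3\|M_0\|_*+4u\big(a^2/v+ae^{-c_0R}\big)+\mathcal D(B).$$

*Proof.* Keeping only diagonal blocks does not increase the nuclear norm, so $\|Q\|_*\ge\|W\|_*+\|B\|_*-\|M_0\|_*$. The triangle inequality gives
$$\|Q+\tfrac1{20}\mathbb EQ\|_*\le2\|M_0\|_*+\sum_{k=1}^u\sqrt{\sigma_k(W)^2+4a^2}+\|B+\tfrac1{20}\mathbb EB\|_* .$$
Now use $\sqrt{\sigma^2+4a^2}-\sigma\le\min\{2a,2a^2/\sigma\}$ and the bound on $\sigma_{\min}$. □

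### 5.2 EVALUATION

**Ascent below the threshold: proof of (b).** Put $k=s-1$. Take two column groups, and label their columns $0,\dots,k$ and $0',\dots,k'$. For each $j=1,\dots,k$, add two rows with the following nonzero entries:

- the first row has $441\ell$, $21$ and $1$ in columns $0$, $j$ and $j'$;
- the second row has $1$ in columns $j$ and $j'$.

Only the entries 21 change under rounding. The result is $k$ cells on disjoint rows and columns, together with an anchor column of norm $a=441\ell\sqrt k$. Repeat the construction on $u$ disjoint pairs of groups, using new rows each time. Unspecified entries are zero.

If $\ell_\star=\sqrt s$, take $u=1$. By (5) and the triangle inequality, $\mathcal D(Q)\le3a-k/14$. This is at most $-1/50$ when $\ell\le c\sqrt s$.

Otherwise $s<\sqrt r$. Take $R=r/2$ and $u=\lfloor c_0r/(2s)\rfloor$. Since $1\le\ell\le c\sqrt r$, we have $r/s\ge1/c$. For small $c$ this gives $u\ge c_0r/(4s)$, so $k\sqrt u\ge\sqrt{c_0rs}/4$. The cells occupy at most $r/2$ rows.

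Add $R$ identical rows with $h/(2\ell)$ in each column labeled $0$ and $h$ in each column labeled $1$, where $h=k\sqrt{u/R}/200$. These rows form a rank-one matrix $M_0$ with $\|M_0\|_*\le2h\sqrt{Ru}=ku/100$. Their rounding errors are independent uniform values $\pm h/(2\ell)$ in the anchor columns. Lemma 4 applies with $v=k\sqrt u/(400\ell)$ and yields
$$\frac{\mathcal D(Q)}{ku}\le\frac3{100}-\frac1{14}+\frac{C\ell^3}{\sqrt{rs}}+C\ell e^{-c_0r/2}.$$
For $\ell\le c(rs)^{1/6}\le c\sqrt r$ with $c$ small, the right side is at most $-1/50$.

In both cases $\mathcal D(Q)\le-1/50$ and $\nu(Q)\le Cr^2$. Inequality (4) proves (b). □

**Slowdown above the threshold: proof of (c).** Since $\gamma_\infty\le1$, we may assume that $qr\ge1$ and that $r$ is large. Let $R=r/2$ and $u=\lfloor c_0R\rfloor$. In each of the first $R$ rows, put $1$ in the first column of every group and $1/(2\ell)$ in $u$ fixed other columns. Call this part $M_0$. Below it, place $aI_u$ in those $u$ columns, with $a=\zeta/\sqrt s$.

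Then $\|M\|_*\ge ua$, and $\|M_0\|_*^2=R(r/s+uq/s)\le r^2/s$. Lemma 4 applies with $B=0$ and $v=\zeta^2/\sqrt{2s}$. Together with (4), it gives
$$\gamma_\infty\le C\Big(\frac1{a\sqrt s}+\frac av+e^{-c_0r/2}\Big)\le\frac C\zeta,$$
where the last step uses $\zeta\le r^{1/4}$. □

**Impact of the block layout: proof of (d).** Let $k=s-1$ and $u=r/(2s)$. Place $ku$ copies of $\mathbb EZ$ along the diagonal, and place $u$ anchors in one row of the remaining $2u\times2u$ corner. Form a block from each anchor and $k$ of the entries 21. All other entries are 0 or 1, so they are represented exactly under any partition. By (5),
$$\mathcal D(Q)\le441\ell\sqrt u/20-ku/14 .$$
This is negative for $\ell\le c\sqrt{rs}$, and (4) applies. □

## 6 CONCLUSION

At a fixed row-block size, stochastic rounding before orthogonalization needs one additional bit for every 64-fold increase in dimension to keep pointing downhill. Keeping a constant fraction of the progress needs one additional bit for every 4-fold increase. Whether the same threshold governs errors accumulated in a stored momentum remains open.

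## REFERENCES

D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

Anonymous. RADeMuon: Provable resource-aware quantized decentralized Muon via finite-step Newton–Schulz orthogonalization. Submitted to *ICLR*, 2027.

T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 2024.

S. Chatterjee. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.

W. J. Davis, D. J. H. Garling, and N. Tomczak-Jaegermann. The complex convexity of quasi-normed linear spaces. *Journal of Functional Analysis*, 1984.

A. Gupta et al. Effective quantization of Muon optimizer states. arXiv:2509.23106, 2025.

S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

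G. Y. Kim and M. Oh. Convergence of Muon with Newton–Schulz. *ICLR*, 2026.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

Y. Su, R. Zhang, Z. Liu, Y. Zhao, and Z. Zhang. MuonQ: Enhancing low-bit Muon quantization via directional fidelity optimization. arXiv:2605.11396, 2026.

X. Tang, J. Li, and D. Zou. A convergence analysis of adaptive optimizers under floating-point quantization. arXiv:2510.21314, 2025.

J. A. Tropp. Universality laws for random matrices via exchangeable counterparts. arXiv:2603.05803, 2026.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

## A PROOF OF THEOREM 1(a) AND COROLLARY 1

### A.1 PRELIMINARIES AND TECHNICAL LEMMAS

**Proof of Lemma 1.** For $J=\infty$, take the point mass at zero. Now let $J$ be finite.

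The sum defining $\varphi$ is the degree-$\kappa$ Taylor polynomial of $\lambda^{-1/2}$ at 1, evaluated at $x^2$. Thus $\varphi-1$ vanishes to order $\kappa+1$ at 1. The even polynomial $\varphi'$ has degree $2\kappa$, so it is a positive multiple of $(1-x^2)^\kappa$. Consequently $\psi=\varphi^{\circ J}$ is an increasing concave bijection of $[0,1]$ with $\psi'(1)=0$, and
$$\psi(x)=\int_0^1h_t(x)\,(-t\psi''(t))\,dt .$$
The measure $\mu(dt)=-t\psi''(t)\,dt$ has mass $\psi(1)=1$.

On $[0,1]$ we have $\varphi(x)\ge(3x-x^3)/2$, so $1-\varphi(x)\le(1-x)^2(1+x/2)\le(1-x)^{3/2}$. Iterating gives $x(1-\psi(x))\le xe^{-(3/2)^Jx}\le\frac12(2/3)^J$. Summing over singular values proves (3). □

**Proof of Lemma 2.** Write $\chi=\chi_\tau$, and let $\mathfrak m$ be the maximum in the statement. Treat rows and columns as $p=m+d$ distinct indices.

Egerváry's theorem (Schrijver, 2003, Theorem 17.1) provides numbers $a_i\ge0$ with $\sum_ia_i=\mathfrak m$ and $\chi(\delta_{ij})\le a_i+a_j$ for every row $i$ and column $j$. Put $\lambda_i=5\chi^{-1}(2a_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Then
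$$25\delta_{ij}^2\le\lambda_i^2+\lambda_j^2,\qquad\sum_i\chi(\lambda_i)\le C\mathfrak m .\tag{S.1}$$

*Step 1: a smoothed potential.* Let $H=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, and let $x$ be uniform on $[-\tau,\tau]$. For $\alpha\in[0,1]$, define
$$F_\alpha(X)=\mathbb E_x\left\|\begin{pmatrix}H-xI&\alpha\Lambda\\\alpha\Lambda&0\end{pmatrix}\right\|_* .$$
The eigenvalues of $H$ are $\pm\sigma_k(X)$ and zeros. Also $\mathbb E_x|\sigma-x|=\frac\tau2+\max_{|y|\le1}(\sigma y-\frac\tau2y^2)$. Hence $F_0=2\Phi_\tau+p\tau/2$.

For $t>0$, put $\theta_i=t+\alpha^2\lambda_i^2/t$, $\Theta=\operatorname{diag}(\theta_i)$, and $G=(H-xI-\mathrm i\Theta)^{-1}$. The identity $|y|=\frac2\pi\int_0^\infty\log(|y-\mathrm it|/t)\,dt$ and a Schur complement give
$$F_\alpha=\frac2\pi\,\mathbb E_x\int_0^\infty\log\big(t^{-p}|\det G^{-1}|\big)\,dt .\tag{S.2}$$

*Step 2: resolvent bounds.* The matrix $\Theta^{1/2}G\Theta^{1/2}$ has the form $(H'-\mathrm iI)^{-1}$ with $H'$ Hermitian, so it is a contraction. The Ward identity reads $(G-G^*)/(2\mathrm i)=G\Theta G^*=G^*\Theta G$. These facts give
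$$|G_{ij}|\le(\theta_i\theta_j)^{-1/2},\qquad\sum_j\big(|G_{ij}|^2+|G_{ji}|^2\big)\le\frac2t\operatorname{Im}G_{ii}.\tag{S.3}$$

As a function of $x$, the entry $G_{ii}$ is rational, has all its poles in the lower half-plane, and equals $-1/x+\mathcal O(x^{-2})$ at infinity. Contour integration yields $\int_{\mathbb R}\operatorname{Im}G_{ii}\,dx=\pi$. Thus $\mathbb E_x\operatorname{Im}G_{ii}$ is at most both $1/\theta_i$ and $\pi/(2\tau)$. Integrating the first bound, and separately the geometric mean of the two, gives
$$I_i(\alpha):=\alpha^2\lambda_i^2\int_0^\infty\mathbb E_x\operatorname{Im}G_{ii}\,\frac{dt}t\le C\chi(\alpha\lambda_i)\le C\alpha\chi(\lambda_i).\tag{S.4}$$
Differentiating (S.2) gives $\partial_\alpha F_\alpha=\frac4{\pi\alpha}\sum_iI_i(\alpha)$. Therefore $|F_1-F_0|\le C\mathfrak m$ for every $X$. It remains to compare the expectations of $F_1$, so we set $\alpha=1$.

*Step 3: exchanging one entry.* Fix $t$, $x$ and all entries except $(i,j)$. Let $z$ be the deviation of this entry from its mean, and put $\sigma^2=\mathbb E|z|^2$. Let $S$ be the $\{i,j\}$ principal submatrix of $G$ at $z=0$. Put $D=\det S$ and $V=\begin{pmatrix}0&z\\\bar z&0\end{pmatrix}$.

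Inserting $z$ multiplies $\det G^{-1}$ by
$$\det(I+SV)=1+\xi,\qquad\xi=zS_{21}+\bar zS_{12}-|z|^2D .$$
It changes $S$ to $(I+SV)^{-1}S=(S-DV)/(1+\xi)$.

Since $\theta_i\theta_j\ge\lambda_i^2+\lambda_j^2$, (S.1) and (S.3) give $|\xi|\le\frac25+\frac2{25}<\frac12$. Hence $\big|\log|1+\xi|-\operatorname{Re}\xi\big|\le|\xi|^2$. Under either of the two laws of $z$,
$$\mathbb E\xi=-\sigma^2D,\qquad\mathbb E|\xi|^2\le3\delta_{ij}^2\Omega,\qquad\text{where }\Omega=|S_{12}|^2+|S_{21}|^2+\sigma^2|D|^2 .$$
The two expectations of $\log|\det G^{-1}|$ therefore differ by at most $6\delta_{ij}^2\Omega$.

Under any mixture of the two laws, $z$ is still centered with variance $\sigma^2$. The formula for the updated submatrix then gives
$$\mathbb E\big(|G_{ij}|^2+|G_{ji}|^2\big)\ge\tfrac49\,\mathbb E\big(|S_{12}-zD|^2+|S_{21}-\bar zD|^2\big)\ge\tfrac49\Omega .$$

*Step 4: summing the exchanges.* Draw each entry independently from its law in $X'$ with probability $\vartheta$, and otherwise from its law in $X$. The derivative of an expectation in $\vartheta$ is the sum of the single-entry differences. Step 3, (S.1) and (S.3) give
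$$\Big|\frac d{d\vartheta}\mathbb E\log|\det G^{-1}|\Big|\le C\sum_{i,j}\delta_{ij}^2\,\mathbb E\big(|G_{ij}|^2+|G_{ji}|^2\big)\le C\sum_i\frac{\lambda_i^2}t\,\mathbb E\operatorname{Im}G_{ii}.$$
Average over $x$ and integrate over $t$ and $\vartheta$. By (S.4), $|\mathbb EF_1(X)-\mathbb EF_1(X')|\le C\mathfrak m$. □

**Proof of Lemma 3.** First fix $B$. Put $P=h_\tau(B)$, $D_1=(I-YY^\top)^{1/2}$ and $D_2=(I-Y^\top Y)^{1/2}$. For a unit complex number $\omega$, define
$$U=Y+\omega D_1P(I+\omega Y^\top P)^{-1}D_2=Y+\sum_{k\ge0}(-1)^k\omega^{k+1}D_1P(Y^\top P)^kD_2 .$$

This matrix is a contraction. Indeed, given $x$, let $y=(I+\omega Y^\top P)^{-1}D_2x$. The orthogonal matrix $\begin{pmatrix}Y&D_1\\D_2&-Y^\top\end{pmatrix}$ maps $(x,\omega Py)$ to $(Ux,y)$. Hence $|Ux|^2=|x|^2+|Py|^2-|y|^2\le|x|^2$.

For uniform $\omega$, orthogonality of the powers of $\omega$ gives
$$\mathbb E_\omega\langle M+\omega B,U\rangle=\langle M,Y\rangle+\langle B,D_1PD_2\rangle,\qquad\mathbb E_\omega\|U\|_F^2\le\|P\|_F^2+\tfrac73\|Y\|_F^2 .$$

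Write $R_a=I-D_a$, $B_1=(BB^*)^{1/2}$ and $B_2=(B^*B)^{1/2}$. We have $0\preceq PB^*\preceq B_1$ and $0\preceq B^*P\preceq B_2$. The singular value decomposition of $B$ and Cauchy–Schwarz give
$$|\langle B,R_1PR_2\rangle|\le\tfrac12\operatorname{tr}(B_1R_1^2)+\tfrac12\operatorname{tr}(B_2R_2^2).$$
Since $0\preceq R_a\preceq\frac23I$, we also have $R_a+\frac12R_a^2\preceq I-D_a^2$. Expanding $D_1PD_2$ now yields
$$\langle B,D_1PD_2\rangle\ge\langle B,P\rangle-\operatorname{tr}(B_1YY^\top)-\operatorname{tr}(B_2Y^\top Y).$$

Using $U$ in (1), we obtain
$$\mathbb E_\omega\Phi_\tau(M+\omega B)-\Phi_\tau(B)\ge\langle M,Y\rangle-\operatorname{tr}(B_1YY^\top)-\operatorname{tr}(B_2Y^\top Y)-2\tau\|Y\|_F^2 .$$
Finally, average over $B$, noting that $\omega B$ has the law of $B$. Operator concavity of the square root gives $\mathbb EB_1\preceq(\mathbb EBB^*)^{1/2}\preceq\operatorname{diag}(v)$. Likewise $\mathbb EB_2\preceq\operatorname{diag}(w)$. □

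### A.2 PROOF OF THEOREM 1(a)

Let $\varepsilon=\ell_\star/\ell$, which we may take below any fixed absolute constant. Then
$$2\sqrt q\le\varepsilon,\qquad\zeta\le\ell_\star ,$$
where the second bound follows from $(qr)^{1/4}\le\ell_\star^{3/2}\ell^{-1/2}$.

Fix $M\neq0$, and write $Q=\mathcal Q(M)=M+E$ and $N=\|M\|_F$. We have $|E_{ij}|\le\delta_{ij}$, $\mathbb EE_{ij}^2\le\delta_{ij}^2/4$ and $\sum\delta_{ij}^2\le4qN^2$. Define $v_i^2=\frac14\sum_j\delta_{ij}^2$ and $w_j^2=\frac14\sum_i\delta_{ij}^2$. Then
$$\|E\|_F\le\varepsilon N,\qquad\|E\|_*\le2\zeta^2N,\qquad\|v\|_2=\|w\|_2\le\sqrt q\,N .\tag{S.5}$$

Let $\bar N^2=\mathbb E\|Q\|_F^2$, so that $N\le\bar N\le(1+\varepsilon)N$. Put $\bar\nu=\max\{1,\bar N\}$. For $\tau\ge0$, set $\tau'=\tau\nu(Q)/\bar\nu$ and $\mathcal A=\langle M,h_\tau(M)\rangle$. We claim that
$$\mathbb E\langle M,h_{\tau'}(Q)\rangle\ge\frac{\mathcal A}{48\zeta}.\tag{S.6}$$

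This implies (a). Take $\tau=t\bar\nu$ and integrate against the measure of Lemma 1. Since $\bar\nu\le2\nu(M)$, the scalar clippings satisfy $h_{t\bar\nu}\ge\frac12h_{t\nu(M)}$.

If $\tau>N$, then $\mathcal A=N^2/\tau$. For $\varepsilon\le\frac1{10}$ we have $\tau'\le2\tau$ and $\|Q\|_F\le4\tau'$, so
$$\langle M,h_{\tau'}(Q)\rangle\ge\frac{\|Q\|_F^2}{4\tau'}-\frac{\|E\|_F\|Q\|_F}{\tau'}\ge\frac{N^2}{18\tau}.$$
This proves (S.6) in that case. Assume from now on that $\tau\le N$.

*Step 1: the gain controls the signal.* Let $\tilde E$ be $E$ with its entries multiplied by independent uniform phases. Put $\mathcal G=\mathbb E\Phi_\tau(M+\tilde E)-\mathbb E\Phi_\tau(\tilde E)$. Lemma 3 with $Y=M/(8N)$ gives $\mathcal G\ge N/8-3N/64$, so
$$N\le16\,\mathcal G .\tag{S.7}$$

Let $Y$ be any real contraction. Its squared row norms are at most 1 and sum to at most $r$, and the same holds for its columns. By (S.5), $\sum(v_i+w_j)Y_{ij}^2\le2\zeta^2N$. Applying Lemma 3 to $Y/(4\zeta)$ and using (S.7) gives
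$$\langle M,Y\rangle\le12\zeta\mathcal G+\frac\tau{2\zeta}\|Y\|_F^2 .\tag{S.8}$$
For $Y=h_\tau(M)$ we have $\tau\|Y\|_F^2\le\mathcal A$. Hence
$$\mathcal A\le24\zeta\mathcal G .\tag{S.9}$$

*Step 2: the gain controls every matching.* Fix a matching $\pi$, discarding positions with $\delta_{ij}=0$. For $(i,j)\in\pi$, choose $(i,j^*)$ in the same block with $|M_{ij^*}|=\ell\delta_{ij}$. Define $Y$ to be zero except for
$$Y_{ij^*}=\operatorname{sign}(M_{ij^*})\,y_{ij},\qquad y_{ij}=\min\Big\{\frac1{2\ell_\star},\frac{\ell\delta_{ij}}{4\tau}\Big\}.$$

By Assumption 1, $Y$ has at most one nonzero entry in each row and at most $s$ in each column. Thus $\|Y\|_{\rm op}\le\sqrt s/(2\ell_\star)\le\frac12$. The same assumption gives $w_{j^*}=w_j$, so
$$\sum_{i,j}(v_i+w_j)Y_{ij}^2\le\frac1{4\ell_\star^2}\sum_\pi(v_i+w_j)\le\frac{2\zeta^2N}{4\ell_\star^2}\le8\mathcal G .$$
Also $2\tau\|Y\|_F^2\le\frac12\sum_\pi\ell\delta_{ij}y_{ij}=\frac12\langle M,Y\rangle$. Lemma 3 therefore gives $\langle M,Y\rangle\le18\mathcal G$, which implies
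$$\sum_\pi\min\{\delta_{ij},\ \varepsilon\ell^2\delta_{ij}^2/\tau\}\le72\varepsilon\mathcal G .$$

For $\tau>0$, the weighted arithmetic–geometric mean inequality gives
$$\delta^{3/2}\tau^{-1/2}\le\varepsilon\ell^2\delta^2/\tau+\tau(\varepsilon\ell^2)^{-3}.$$
Since $|\pi|\le r\le\ell_\star^6$, the last terms sum to at most $\varepsilon^3\tau\le16\varepsilon\mathcal G$. Thus, for all $\tau\in[0,N]$,
$$\sum_\pi\chi_\tau(\delta_{ij})\le88\,\varepsilon\mathcal G .$$
Apply Lemma 2 to the pairs $(M+E,M+\tilde E)$ and $(E,\tilde E)$. By (2),
$$\mathbb E\langle M,h_\tau(Q)\rangle\ge(1-C\varepsilon)\,\mathcal G .\tag{S.10}$$

*Step 3: the random normalization.* The two possible values of $Q_{ij}^2$ differ by at most $\delta_{ij}(2|M_{ij}|+\delta_{ij})$, and $\delta_{ij}\le N/\ell$. Independence gives $\operatorname{Var}\|Q\|_F^2\le(2N^2/\ell)^2$. Hence $\mathbb E\big|\|Q\|_F-\bar N\big|\le2N/\ell$. Since $\nu(Q)\ge N/2$, the variable $\epsilon_Q=|\bar\nu/\nu(Q)-1|$ satisfies $\mathbb E\epsilon_Q\le4/\ell$.

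The scalar clippings satisfy $|h_{\tau'}-h_\tau|\le\epsilon_Qh_\tau$. By von Neumann's trace inequality,
$$|\langle M,h_{\tau'}(Q)-h_\tau(Q)\rangle|\le\epsilon_Q\sum_k\sigma_k(M)\,h_\tau(\sigma_k(Q))=\epsilon_Q\langle M,Y\rangle .$$
Here $Y$ is the contraction with the singular vectors of $M$ and the singular values of $h_\tau(Q)$. By (S.5), (S.7) and (S.9),
$$\tau\|Y\|_F^2\le2\Phi_\tau(Q)\le2\mathcal A+2\|E\|_*\le112\,\zeta^2\mathcal G .$$
So (S.8) gives $\langle M,Y\rangle\le68\zeta\mathcal G$ for every outcome. Replacing $\tau$ by $\tau'$ in (S.10) therefore costs at most $272\zeta\mathcal G/\ell\le272\varepsilon\mathcal G$.

For small $\varepsilon$, we conclude that $\mathbb E\langle M,h_{\tau'}(Q)\rangle\ge\mathcal G/2$. With (S.9), this proves (S.6). □

### A.3 PROOF OF COROLLARY 1

Every update direction is a contraction. Subtracting $\mathbf{11}^\top/n$ from a product of $a$ mixing matrices leaves rows of $\ell_1$ norm at most $\sqrt n\,\rho^{a/2}$. Unrolling the iteration shows that each local iterate in round $t$ lies within $\eta K\sqrt n/(1-\sqrt\rho)$ of $\bar X_t$ in operator norm. Each stochastic gradient $g$ of that round therefore satisfies
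$$\mathbb E\|g-\nabla f(\bar X_t)\|_*\le\Gamma:=\sqrt r(\sigma_1+\sigma_2)+\frac{L\eta K\sqrt n}{1-\sqrt\rho}.$$

Since $r(2/3)^J\le1$, inequality (3) gives $\langle g,\mathrm{NS}_J(g)\rangle\ge\frac12(\|g\|_*-r(2/3)^J)$. Apply Theorem 1(a) conditionally on $g$. The corresponding direction $O$ satisfies
$$\mathbb E\langle\nabla f(\bar X_t),O\rangle\ge\frac{\mathbb E\|\nabla f(\bar X_t)\|_*-\Gamma-r(2/3)^J}{192\,\zeta}-\Gamma .$$
Mixing preserves the average, so smoothness gives
$$f(\bar X_{t+1})\le f(\bar X_t)-\frac\eta n\sum_{i,k}\langle\nabla f(\bar X_t),O_{i,t,k}\rangle+\frac L2\eta^2K^2 .$$
Taking expectations and summing over $t$ proves (i).

For (ii), take $M$ from Theorem 1(b), and give every client the objective $f_i(X)=\log(1+e^{\langle M,X\rangle})$ with exact gradients. This function is convex, smooth and nonnegative, and its gradient is always a positive multiple of $M$. The quantizer commutes with positive scaling, and the polar factor is unchanged by it. The directions are therefore independent copies of $\mathrm{NS}_\infty(\mathcal Q(M))$. Thus $\langle M,\bar X_t\rangle$ is a random walk with bounded increments of positive mean. By the strong law of large numbers, it tends to $+\infty$ almost surely, and so does $f(\bar X_t)$. □
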